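\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\ldet}{ldet}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A $(1/2-\eps)$-approximation for single-target maximum-entropy remote sampling in averaging Gaussian fields, and its optimality under the Small-Set Expansion Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In maximum-entropy remote sampling (MERSP), we observe $s$ of $n$ Gaussian variables in order to learn about unobservable targets. When the observations are strongly correlated given the targets, the objective need not be submodular, and guarantees based on condition numbers become vacuous. We study instances whose residual covariance is \emph{averaging}: the best predictor of each standardized residual from the others has nonnegative weights that sum to at most one. This class contains every stationary attractive field on a discrete torus, observed at an arbitrary set of sites.

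For a single target with arbitrary covariances to the sites, and any budget $s\le b\le 2s$, we give a randomized algorithm that selects at most $b$ sites carrying a fraction $b/(2s)-\eps$ of the information of the best $s$ sites. It also gives an upper bound within a factor $2+\eps$ of the optimum. For fixed $\eps$ it runs in expected polynomial time, whatever the condition number. Under the Small-Set Expansion Hypothesis, improving either constant is NP-hard. The algorithm rests on a matrix inequality: the sites can be partitioned at random, with two sites sharing a block with probability equal to their correlation, so that the expected block-diagonal part of the covariance is at most twice the covariance. For any number of targets, on the same class, we obtain the ratio $1-e^{-1/2}$.
\end{abstract}

\section{Introduction}

Let $Y$ be a Gaussian vector with covariance matrix $C\succ0$, indexed by \emph{sites} $N:=\{1,\dots,n\}$ and a disjoint set $T$ of $t$ \emph{targets}. Write $B:=C[N,N]$, and let
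\[
A:=C[N,N]-C[N,T]C[T,T]^{-1}C[T,N]
\]
be the \emph{residual covariance} of the sites given the targets (denoted $B_T$ in \cite{PFL}). For $0<s<n$, the \emph{maximum-entropy remote sampling problem} is
\begin{equation}\tag{MERSP}
z:=\max\{f(S):S\subseteq N,\ |S|=s\},\qquad f(S):=\ldet B[S,S]-\ldet A[S,S].
\end{equation}
The function $f$ is nondecreasing, being twice the mutual information between $Y_S$ and $Y_T$. When $t=1$, we have $B=A+hh^\top$ for a vector $h$, and
\begin{equation}\label{eq:q}
f(S)=\log(1+q(S)),\qquad q(S):=h[S]^\top A[S,S]^{-1}h[S].
\end{equation}
Maximizing $q$ is also the exact design problem for one-parameter regression with correlated errors, and the best-subset problem for covariates with covariance $A$.

We ask how closely a polynomial-time method can bracket $z$ when the residuals form a strongly correlated spatial field. A positive-definite matrix is a \emph{potential} if its inverse has nonpositive off-diagonal entries and nonnegative row sums. We call $A$ \emph{averaging} if its correlation matrix is a potential. Equivalently, the simple-kriging weights of the standardized residuals are nonnegative and sum to at most one. We assume nothing about $h$ or about the condition number of $A$.

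\begin{theorem}\label{thm:main}
Fix $\eps>0$. There is a randomized algorithm, with polynomial expected running time, for the following task. Its input is a MERSP instance with $t=1$ and $A$ averaging, and an integer $b$ with $s\le b\le2s$. It returns
\begin{itemize}
\item[(i)] a set $S$ with $|S|\le b$ that satisfies $f(S)\ge\left(\frac{b}{2s}-\eps\right)z$ with probability at least $2/3$;
\item[(ii)] a number $\bar z$ with $z\le\bar z\le(2+\eps)z$.
\end{itemize}
The same statements hold for the objective $q$.
\end{theorem}

Thus $s$ sites give nearly half of the optimal information, and $2s$ sites give nearly all of it. Theorem \ref{thm:hard} shows that, under the Small-Set Expansion Hypothesis, it is NP-hard to improve the constant in (i), at any fixed ratio $b/s\in[1,2]$, or the constant in (ii).

\medskip\noindent{\bf Literature.}
MERSP goes back to \cite{Bueso} and \cite{AFLW}; the latter proves NP-hardness and gives the spectral and NLP bounds. Ponte, Fampa and Lee \cite{PFL} strengthen the NLP bound by hyper-scaling, and ask for further convex relaxations. These papers give no approximation ratio. Related relaxations, based on a diagonal matrix lying below $A$, appear in \cite{Liu,PHM}.

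For diagonal $A$, the objective is submodular \cite{KG}, so the greedy algorithm achieves $1-1/e$ \cite{NWF}. For general $A$ and the objective $q$, Das and Kempe \cite{DK} obtain $1-e^{-\lambda}$, where $\lambda$ is the least $2s$-sparse eigenvalue of the correlation matrix. Axiotis and Sviridenko \cite{AS} nearly match the optimum with $O(\kappa s)$ variables, where $\kappa$ is a restricted condition number. Lin, Mirrokni and Woodruff \cite{LMW} use small-set expansion to show that $\kappa$ cannot in general be replaced by a smaller power of it. On averaging matrices, $\lambda$ can be arbitrarily small and $\kappa$ arbitrarily large.

Results free of condition numbers are known when the target is itself a node of an attractive or walk-summable model \cite{MS,KKMM}. That assumption restricts $h$. The electrical arguments of \cite{KKMM}, and the use of enlarged dictionaries in \cite{KKMR}, are the closest precedents for our \S\ref{sec:pairs}.

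\medskip\noindent{\bf Our approach.}
We replace the diagonal matrix below $A$ by half of an average of block-diagonal parts of $A$. We convexify each block, and round the blocks independently. Block perspective formulations \cite{FGH} and randomized rounding for sparse regression \cite{PWE} are known. The new ingredient is a family of blocks for which the loss is at most a factor of two. A block can be convexified efficiently only for solutions that use few of its sites. We show that the densely sampled part of an optimal solution is nearly independent of the rest, and that it can be replaced by random pairs of sites, again at a factor of two. The two losses fall on different parts of the solution, so they do not multiply.

\medskip\noindent{\bf Organization and Contributions.}
In \S\ref{sec:pairs}, we show that averaging matrices are closed under conditioning, and we prove the ratio $1-e^{-1/2}$ for averaging $A$ and any $t$. In \S\ref{sec:part}, we prove the matrix inequality and construct the partitions. In \S\ref{sec:relax}, we give the convex program and its rounding. In \S\ref{sec:dense}, we separate off the densely sampled part of a solution. In \S\ref{sec:alg}, we prove Theorem \ref{thm:main}. In \S\ref{sec:hard}, we prove the matching conditional hardness. In \S\ref{sec:out}, we list what remains open.

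\medskip\noindent{\bf Further Notation.}
We write $M[S]:=M[S,S]$, and $M^R$ for the Schur complement of $M[R]$ in $M$. The entrywise product is $\circ$. The all-ones vector is $\e$, and $\e_i$ and $\e_S$ are indicator vectors. We equip $\mathbb{R}^n$ with
\[
\ip uv:=u^\top Av,\qquad \|u\|^2:=u^\top Au .
\]
Let $V_S$ be the space of vectors supported on $S$, and let $P_S$ be the projection onto $V_S$ that is orthogonal for this inner product. For $t=1$, let $y:=A^{-1}h$ and $q^*:=\max_{|S|=s}q(S)$. Then
\begin{equation}\label{eq:var}
q(S)=\|P_Sy\|^2=\max\{2\ip y\beta-\|\beta\|^2:\beta\in V_S\}.
\end{equation}
For $S\cap R=\emptyset$, we have $q(R\cup S)=q(R)+q^R(S)$, where $q^R$ is the function \eqref{eq:q} for the matrix $A^R$ and the vector $h[N\setminus R]-A[N\setminus R,R]A[R]^{-1}h[R]$.

Constants in $O(\cdot)$ are absolute. As is customary for convex-programming bounds, we count arithmetic operations (including square roots), and we regard an explicit second-order cone program as solvable in polynomial time.

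\section{Averaging matrices and pairs of sites}\label{sec:pairs}

A potential $M$ with inverse $L$ defines a random walk. The walk moves from $i$ to $j\ne i$ with probability $p_{ij}:=-L_{ij}/L_{ii}$, and is killed with the remaining probability. With $c_{ij}:=-L_{ij}\ge0$ and $c_i:=(L\e)_i\ge0$, we have
\begin{equation}\label{eq:lap}
L=\sum_{i<j}c_{ij}(\e_i-\e_j)(\e_i-\e_j)^\top+\sum_ic_i\e_i\e_i^\top .
\end{equation}
The following facts are standard; see \cite{DMS}.

\begin{lemma}\label{lem:pot}
Let $M$ be a potential.
\begin{itemize}
\item[(a)] The $j$-th entry of $M[i,S]M[S]^{-1}$ is the probability that the walk from $i$ first visits $S$ at $j$. In particular, $M$ is entrywise nonnegative.
\item[(b)] $M[S]$ and $M^R$ are potentials. The walk of $M^R$ is the walk of $M$, killed on entering $R$.
\item[(c)] $M+D$ is a potential for every diagonal $D\succeq0$.
\end{itemize}
\end{lemma}

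\begin{proof}
Let $S':=N\setminus S$. The matrix $H:=M[S',S]M[S]^{-1}=-L[S']^{-1}L[S',S]$ is the unique solution of the first-step equations, which gives (a). Next, $M[S]^{-1}=L[S]+L[S,S']H$ with $H\ge0$ and $H\e\le\e$, and $(M^R)^{-1}=L[N\setminus R]$. This gives (b). For (c), the required signs can be read from $(M+d\,\e_i\e_i^\top)^{-1}=L-L\e_i\e_i^\top L/(L_{ii}+1/d)$, for $d>0$.
\end{proof}

\begin{lemma}\label{lem:cond}
If $A$ is averaging, then so are $A[S]$ and $A^R$.
\end{lemma}

\begin{proof}
We may assume that $A$ has unit diagonal. The first claim is then Lemma \ref{lem:pot}(b). Let $L:=A^{-1}$ and $a_i:=1-\|P_R\e_i\|^2$. Thus $a$ vanishes on $R$, and is the diagonal of $A^R$ elsewhere. For $i\notin R$, the vector $L\e_i$ is orthogonal to $V_R$, so $P_R\e_i=\sum_jp_{ij}P_R\e_j$. Because $\sum_jp_{ij}\le1$, convexity gives $a_i\ge\sum_jp_{ij}a_j$, and then $\sqrt{a_i}\ge\sum_jp_{ij}\sqrt{a_j}$. The inverse correlation matrix of $A^R$ has entries $\sqrt{a_ia_j}\,L_{ij}$, so its row sums are nonnegative.
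\end{proof}

\begin{example}
Suppose that $A^{-1}$ has nonpositive off-diagonal entries (the field is \emph{attractive}) and is invariant under a transitive group of permutations. Then its row sums are equal and positive, and the variances are equal, so $A$ is averaging. This covers stationary attractive conditional autoregressions of any range, on a discrete torus of any dimension. By Lemmas \ref{lem:pot} and \ref{lem:cond}, we may add a constant nugget, condition on existing stations, and keep an arbitrary set of candidate sites.
\end{example}

Relaxations that use a diagonal matrix below $A$ can be weak on this class.

\begin{example}
Let $A$ consist of $n/2\ge s$ diagonal blocks $\left(\begin{smallmatrix}1&1-\sigma\\1-\sigma&1\end{smallmatrix}\right)$, with $0<\sigma<1$, and let $h:=\zeta\e$. Then $A$ is averaging and $z=\log(1+\zeta^2s)$. Consider the complementary hyper-scaled NLP bound of \cite{PFL} with the Identity strategy and any g-scaling. As shown there, the best $\psi$ is $1$ when $t<n$. At the uniform point, the objective equals $\log(1+h^\top(A+\frac{n-s}sD)^{-1}h)$ for a diagonal $D$ with $0\prec D\preceq A$. This forces $D\preceq2\sigma I$. Letting $\sigma$ and $\zeta$ tend to zero, the ratio of this value to $z$ tends to $n/(2s)$.
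\end{example}

An \emph{atom} is a vector $u$ with $\|u\|=1$ and at most two nonzero entries. Let
\[
\|\beta\|_*:=\min\Big\{\sum_E\|\beta_E\|:\ \beta=\sum_E\beta_E,\ \beta_E\in V_E\Big\},
\]
where $E$ ranges over the sets of at most two sites. The next lemma is a form of Foster's theorem on effective resistances \cite{Foster}.

\begin{lemma}\label{lem:foster}
Let $A$ be averaging. For each $S$, there are atoms $u_\ell\in V_S$ and weights $w_\ell\ge0$ such that $\sum_\ell w_\ell=|S|$ and $P_Sv=\sum_\ell w_\ell\ip{u_\ell}vu_\ell$ for all $v$. Consequently,
\[
\|P_Sv\|^2\le|S|\max_{u\text{ \rm atom}}\ip uv^2\quad\text{for all }v,\qquad\quad \|\beta\|_*^2\le|S|\,\|\beta\|^2\quad\text{for }\beta\in V_S .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:cond} and \eqref{eq:lap}, we can write $A[S]^{-1}=\sum_\ell w_\ell u_\ell u_\ell^\top$ with atoms $u_\ell$. This gives the formula for $P_S$. Multiplying by $A[S]$ and taking traces gives $\sum_\ell w_\ell=|S|$. The first inequality is immediate. For the second, $\|\beta\|_*\le\sum_\ell w_\ell|\ip{u_\ell}\beta|\le\sqrt{|S|}\,\|\beta\|$ by Cauchy--Schwarz.
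\end{proof}

\begin{theorem}\label{thm:greedy}
Let $A$ be averaging, and let $t$ be arbitrary. Starting from $S_0$, obtain $S_{j+1}$ by adding to $S_j$ a set of at most two sites that maximizes $f$. If $m\ge1$ and $|O\setminus S_0|\le m$, then
\[
f(S_j)\ge\big(1-(1-1/m)^j\big)f(O).
\]
In particular, a set of at most $s$ sites of value at least $(1-e^{-1/2})z$ can be found in polynomial time.
\end{theorem}

\begin{proof}
Let $R:=S_j$, $\tilde A:=A^R[O\setminus R]$, and $\tilde B:=B^R[O\setminus R]$. Schur complements are monotone, so $\tilde B\succeq\tilde A$. Apply Lemma \ref{lem:foster} to $\tilde A$. The vectors $v_\ell:=\tilde A^{1/2}u_\ell$ are Euclidean unit vectors with $\sum_\ell w_\ell v_\ell v_\ell^\top=I$. With $G:=\tilde A^{-1/2}\tilde B\tilde A^{-1/2}$, Jensen's inequality gives
\[
f(R\cup O)-f(R)=\tr\log G=\sum_\ell w_\ell\,v_\ell^\top(\log G)v_\ell\le\sum_\ell w_\ell\log(u_\ell^\top\tilde Bu_\ell).
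\]
Let $E$ be the support of $u_\ell$. The eigenvalues of $\tilde A[E]^{-1}\tilde B[E]$ are at least $1$, and the greatest is at least $u_\ell^\top\tilde Bu_\ell$. So $\log(u_\ell^\top\tilde Bu_\ell)\le f(R\cup E)-f(R)$. Hence $f(O)-f(S_j)\le m(f(S_{j+1})-f(S_j))$, and the bound follows by induction, as in \cite{NWF}.

For even $s$, take $S_0=\emptyset$, $m=s$ and $j=s/2$. For odd $s>1$, try every singleton $S_0$, with $m=s-1$ and $j=m/2$. The case $s=1$ is trivial.
\end{proof}

From now on, $t=1$.

\begin{corollary}\label{cor:basic}
Let $A$ be averaging, and let $s\ge2$.
\begin{itemize}
\item[(a)] A number in $[q^*/4,q^*]$ can be computed in polynomial time, and $q(S)\le4q^*\max\{1,|S|/s\}$ for all $S$.
\item[(b)] Every nonempty $S$ has a site $i$ with $q(S\setminus i)\ge(1-2/|S|)\,q(S)$.
\end{itemize}
\end{corollary}

\begin{proof}
The greedy choices do not change when $h$ is scaled, so letting $h\to0$ shows that Theorem \ref{thm:greedy} holds for $q$. For $m\ge s$ and $j:=\lfloor s/2\rfloor\ge s/3$, we have $1-(1-1/m)^j\ge s/(4m)$. This proves (a). For (b), let $L:=A[S]^{-1}$ and $v:=Lh[S]$. Then $q(S)-q(S\setminus i)=v_i^2/L_{ii}$. By \eqref{eq:lap}, $L\preceq2\Diag(L)$. So $\sum_iv_i^2/L_{ii}\le2v^\top L^{-1}v=2q(S)$.
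\end{proof}

\section{A random partition that at most doubles the covariance}\label{sec:part}

We have not found the following inequality in the literature. Its proof uses the transfer-current projection of \cite{BP}.

\begin{theorem}\label{thm:had}
If $\Gamma$ is a potential with unit diagonal, then $\Gamma\circ\Gamma\preceq2\Gamma$.
\end{theorem}

\begin{proof}
Write \eqref{eq:lap} for $L:=\Gamma^{-1}$ as $L=QQ^\top$, where $Q$ has the columns $\sqrt{c_{ij}}(\e_i-\e_j)$ and $\sqrt{c_i}\,\e_i$. Then $\Pi:=Q^\top\Gamma Q$ is symmetric and idempotent. Its diagonal entries are $w_{ij}:=2c_{ij}(1-\Gamma_{ij})$ and $c_i$. The identity $(L\Gamma)_{ii}=1$ says that
\begin{equation}\label{eq:deg}
\sum_{j\ne i}w_{ij}=2-2c_i .
\end{equation}

Fix $v\in\mathbb{R}^n$. Let $g:=\Gamma v$, $G:=\Diag(g)$, and $M:=GL+LG-\Diag(v)$. The off-diagonal entries of $M$ are $-c_{ij}(g_i+g_j)$, and its row sums are $c_ig_i$. Therefore $M=QDQ^\top$, where $D$ is diagonal with entries $g_i+g_j$ and $g_i$. Because $\Pi$ is a projection,
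\begin{equation}\label{eq:proj}
\tr(\Gamma M\Gamma M)=\tr(\Pi D\Pi D)\le\tr(\Pi D^2).
\end{equation}
We evaluate both sides. By $(g_i+g_j)^2=2g_i^2+2g_j^2-(g_i-g_j)^2$ and \eqref{eq:deg},
\[
\tr(\Pi D^2)=\sum_i(4-3c_i)g_i^2-2\sum_{i<j}c_{ij}(1-\Gamma_{ij})(g_i-g_j)^2 .
\]
Next, $\Gamma M=\Gamma GL+G-\Gamma\Diag(v)$. Using $\Gamma_{ii}=1$, we get
\[
\tr(\Gamma M\Gamma M)=2g^\top g+2g^\top(\Gamma\circ L)g-4g^\top v+v^\top(\Gamma\circ\Gamma)v .
\]
The rows of $\Gamma\circ L$ sum to $1$, so $g^\top(\Gamma\circ L)g=g^\top g+\sum_{i<j}c_{ij}\Gamma_{ij}(g_i-g_j)^2$. Substituting into \eqref{eq:proj},
\[
v^\top(\Gamma\circ\Gamma)v\le4g^\top v-2\sum_{i<j}c_{ij}(g_i-g_j)^2-3\sum_ic_ig_i^2\le4g^\top v-2g^\top Lg=2v^\top\Gamma v .\qedhere
\]
\end{proof}

The next construction is a copying process, in the manner of the voter model and the Chinese restaurant process.

\begin{lemma}\label{lem:part}
Let $\Gamma$ be a potential with unit diagonal. In polynomial time, we can list a probability distribution on at most $n^2$ partitions of $N$, under which any $i$ and $j$ share a block with probability $\Gamma_{ij}$.
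\end{lemma}

\begin{proof}
Suppose that we have such a distribution for $S:=\{1,\dots,j-1\}$. Let $r:=\Gamma[j,S]\Gamma[S]^{-1}$. By Lemma \ref{lem:pot}(a), $r\ge0$ and $r\e\le1$. Independently of the partition, put $j$ in the block of $\ell$ with probability $r_\ell$, and in a new block with the remaining probability. Then $j$ shares a block with $i\in S$ with probability $\sum_\ell r_\ell\Gamma_{\ell i}=\Gamma_{ji}$. The support has grown by a factor of at most $j$. The requirements on the distribution are at most $\binom n2+1$ linear equations, so passing to a basic feasible solution reduces the support again.
\end{proof}

For averaging $A$, apply the lemma to its correlation matrix $\Gamma$. Let $\lambda_K$ be the probability that $K$ is a block, and let $\beta^K$ be $\beta$ with the entries outside $K$ set to zero. Theorem \ref{thm:had} and a diagonal scaling give $A\circ\Gamma\preceq2A$. So, for all $\beta$ and all $X\subseteq N$,
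\begin{equation}\label{eq:pave}
\sum_K\lambda_K\|\beta^K\|^2=\beta^\top(A\circ\Gamma)\beta\le2\|\beta\|^2,\qquad\quad\sum_K\lambda_K|K\cap X|^2=\e_X^\top\Gamma\e_X .
\end{equation}

\section{The partition program}\label{sec:relax}

Let $A$ be averaging. Fix an integer $k\ge1$ and budgets $s_1,s_2\ge0$. The \emph{options} for a block $K$ are the sets $I\subseteq K$ with $|I|\le k$, including $\emptyset$, and one further option $*$. The variables are
\begin{itemize}
\item a vector $\beta\in\mathbb{R}^n$, and a number $x_K\ge0$ for each block $K$;
\item for each block $K$ and option $I$, a number $\pi_{K,I}\ge0$ and a vector $\beta_{K,I}\in V_I$, where $V_*:=\mathbb{R}^n$.
\end{itemize}
With the conventions $0/0=0$ and $a/0=\infty$ for $a>0$, let
\[
\mu_K:=\sum_I\frac{\|\beta_{K,I}\|^2}{\pi_{K,I}}+\frac{\|\beta_{K,*}\|_*^2}{x_K},
\]
where the sum includes $I=*$. The \emph{partition program} is
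\begin{equation}\tag{PP}\label{PP}
\begin{array}{rl}
\Phi:=\max&2\ip y\beta-\beta^\top\big(A-\frac12A\circ\Gamma\big)\beta-\frac12\sum_K\lambda_K\mu_K\\[4pt]
\text{s.t.}&\sum_I\pi_{K,I}=1,\quad\sum_I\beta_{K,I}=\beta^K\quad\text{for every block }K,\\[4pt]
&\sum_{K\in\mathcal P}\sum_{I\ne*}|I|\,\pi_{K,I}\le s_1\quad\text{for every listed partition }\mathcal P,\\[4pt]
&\sum_K\lambda_Kx_K\le s_2 .
\end{array}
\end{equation}
The objective is concave by \eqref{eq:pave}, and \eqref{PP} is a second-order cone program of size $n^{O(k)}$. Choosing $\emptyset$ in every block shows that $\Phi\ge0$.

\begin{lemma}\label{lem:feas}
If $|O|\le s_1$ and $\sum_{K:\,|K\cap O|>k}\lambda_K|K\cap O|\le\eps s_2$, then $\Phi\ge(1-\eps)q(O)$.
\end{lemma}

\begin{proof}
Take $\beta:=P_Oy$. If $|K\cap O|\le k$, put all of the weight on $I:=K\cap O$, and let $x_K:=0$. Otherwise, put it on $*$, and let $x_K:=|K\cap O|/\eps$. In both cases the vector of the chosen option is $\beta^K$. This point is feasible, and $\mu_K\le(1+\eps)\|\beta^K\|^2$ by Lemma \ref{lem:foster}. By \eqref{eq:pave}, its value is at least $2\ip y\beta-(1+\eps)\|\beta\|^2=(1-\eps)q(O)$.
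\end{proof}

\begin{lemma}\label{lem:round}
Given an optimal solution of \eqref{PP} and $\theta\in(0,1]$, we can sample, in time $n^{O(k)}$, a set $S$ with
\[
\E\,q(S)\ge\theta\Phi,\qquad\quad\E\,(|S|-2\theta s_1)_+\le\sqrt{2ks_1}+4s_2 .
\]
\end{lemma}

\begin{proof}
We first define a random vector $\xi_K$ for each block. Draw an option $I$ with probability $\pi_{K,I}$. If $I\ne*$, let $\xi_K:=\beta_{K,I}/\pi_{K,I}$.

If $I=*$, we use Maurey's sampling \cite{Pisier}. Write $\pi:=\pi_{K,*}$ and $a:=\|\beta_{K,*}\|_*$, and take $\beta_{K,*}=\sum_E\beta_E$ with $\sum_E\|\beta_E\|=a$. Keep each nonzero $\beta_E$ independently with probability $r_E:=\min\{1,x_K\|\beta_E\|/(\pi a)\}$. Let $\xi_K$ be the sum of $\beta_E/(\pi r_E)$ over the kept terms. Given this option, $\xi_K$ has mean $\beta_{K,*}/\pi$, variance at most $a^2/(\pi x_K)$ in the norm $\|\cdot\|$, and expected support size at most $2x_K/\pi$. Overall,
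\[
\E\,\xi_K=\beta^K,\qquad\quad\E\|\xi_K\|^2\le\mu_K .
\]

Now draw a partition $\mathcal P$. For each $K\in\mathcal P$, draw two copies of $\xi_K$, and retain each with probability $\theta$, all independently. Let $\xi$ be half of the sum of the retained vectors, and let $S$ be its support. Given $\mathcal P$, the vector $\xi$ has mean $\theta\beta$ and variance at most $\frac12\sum_{K\in\mathcal P}(\theta\mu_K-\theta^2\|\beta^K\|^2)$. By \eqref{eq:var} and \eqref{eq:pave},
\[
\E\,q(S)\ge\E\big[2\ip y\xi-\|\xi\|^2\big]\ge2\theta\ip y\beta-\theta^2\beta^\top\big(A-\tfrac12A\circ\Gamma\big)\beta-\frac\theta2\sum_K\lambda_K\mu_K\ge\theta\Phi .
\]

Given $\mathcal P$, the total size of the retained options $I\ne*$ is a sum of independent variables in $[0,k]$. Its mean is at most $2\theta s_1$, so its variance is at most $2ks_1$. The options $*$ contribute at most $4s_2$ sites in expectation. The second bound follows.
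\end{proof}

\section{Separating the densely sampled part}\label{sec:dense}

Lemma \ref{lem:feas} does not apply to a solution that puts many of its sites in the same blocks. The three lemmas of this section remove that obstacle. Let $A$ be averaging, let $s\ge2$, and let $1/\eps\ge20$ be an integer. The case $h=0$ is trivial. Otherwise, by Corollary \ref{cor:basic}(a), we can scale $h$ so that
\begin{equation}\label{eq:norm}
s\le q^*\le4s,\qquad\quad q(S)\le16\max\{s,|S|\}\quad\text{for all }S .
\end{equation}
Let $J:=8s/\eps^2$.

\subsection{A supply of random pairs}

The first lemma finds a rate $\gamma^2$ at which pairs can be added to any set. It also shows that no pair is worth much more, once a vector with at most $2J$ nonzero entries has been removed from $y$. The procedure is matching pursuit \cite{MZ} with a fixed step.

\begin{lemma}\label{lem:mp}
In polynomial time, we can find $\gamma\in[0,4]$, a set $U$ with $|U|\le2J$, a vector $g\in V_U$ with $\|g\|\le12\sqrt J$, and a distribution on atoms, such that:
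\begin{itemize}
\item[(a)] $|\ip{y-g}u|\le\gamma+\eps$ for every atom $u$;
\item[(b)] if $S'$ is the union of the supports of $j\le s$ independent random atoms, then for every $S$,
\[
\E\,q(S\cup S')\ge(1-\eps)q(S)+\gamma^2j .
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $g_0:=0$. For $0\le i<J$, choose an atom $u_i$ that maximizes $\ip{y-g_i}u$, by inspecting all pairs of sites. Let $\gamma_i\ge0$ be the maximum, and let $g_{i+1}:=g_i+\eps u_i$. Expanding the squared norms gives, for $r\le J$,
\begin{equation}\label{eq:mp}
\ip y{g_r}=\eps\sum_{i<r}\gamma_i+\tfrac12\big(\|g_r\|^2-r\eps^2\big).
\end{equation}
Let $i^*$ minimize $\gamma_i$. Put $g:=g_{i^*}$ and $\gamma:=\min\{4,(\gamma_{i^*}-\eps)_+\}$. Let $U$ be the union of the supports of the $u_i$, and use the uniform distribution on $u_0,\dots,u_{J-1}$. By \eqref{eq:mp} and \eqref{eq:norm},
\[
\|g\|^2\le2\sqrt{q(U)}\,\|g\|+J\le2\sqrt{32J}\,\|g\|+J,
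\]
so $\|g\|\le12\sqrt J$.

For (b), we may assume that $\gamma>0$. The mean atom is $\bar u:=g_J/(\eps J)$, and \eqref{eq:mp} gives $\ip y{\bar u}\ge\gamma+\frac12\eps J\|\bar u\|^2$. Let $v:=P_Sy$, and let $\omega$ be $\gamma$ times the sum of the $j$ random atoms. Then
\[
\E\|\omega\|^2\le\gamma^2j+\gamma^2j^2\|\bar u\|^2,\qquad\quad2\,\E\ip v\omega\le\eps q(S)+\gamma^2j^2\|\bar u\|^2/\eps .
\]
Using $v+\omega$ in \eqref{eq:var}, we get
\[
\E\,q(S\cup S')\ge(1-\eps)q(S)+\gamma^2j+\gamma j\|\bar u\|^2\big(\eps J-\gamma j(1+1/\eps)\big).
\]
The last term is nonnegative, because $\eps J=8s/\eps$. This proves (b).

If $\gamma=4$, then (b) with $S=\emptyset$ and $j=\lfloor s/2\rfloor$ gives $q^*\ge16s/3$, contrary to \eqref{eq:norm}. So $\gamma_{i^*}\le\gamma+\eps$, which is (a).
\end{proof}

\subsection{Conditioning on a few sites}

\begin{lemma}\label{lem:R}
Let $|U|\le2J$. In expected polynomial time, we can find $R\subseteq U$ with $|R|\le\eps s$, such that the correlation matrix $\Gamma$ of $A^R$ satisfies $\e_{U\setminus R}^\top\Gamma\e_{U\setminus R}\le288J/\eps^3$.
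\end{lemma}

\begin{proof}
We may assume that $A$ has unit diagonal. Put each site of $U$ in $R$ independently with probability $p:=\eps^3/48$. Then $\E|R|\le\eps s/3$. By Lemma \ref{lem:pot}, $H_{ij}:=A^R_{ij}/A^R_{jj}$ is the probability that the walk of $A$ from $i$ visits $j$ before $R$. Also, $\Gamma_{ij}=\sqrt{H_{ij}H_{ji}}\le(H_{ij}+H_{ji})/2$.

Along any fixed trajectory, the expected number of distinct sites of $U$ visited before the random set $R$ is at most $1/p$. So $\E[\e_{U\setminus R}^\top\Gamma\e_{U\setminus R}]\le2J/p$. By Markov's inequality, both required bounds hold with probability at least $1/3$. We resample until they do.
\end{proof}

\subsection{A small separator}

\begin{lemma}\label{lem:sep}
For all $k_0\ge1$ and $\eta\in(0,1)$, there is a number $k^*$ with the following property. Let $\Gamma$ be a potential with unit diagonal, and let $X_0\subseteq\Omega$ be sets of sites with $|\Omega|\le m$ and $\e_{X_0}^\top\Gamma\e_{X_0}\le k_0m$. Then $\Omega$ can be partitioned into $X$, $Z$ and $F$, with $F\cap X_0=\emptyset$, such that:
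\begin{itemize}
\item[(a)] $|Z|\le\eta m$ and $\e_X^\top\Gamma\e_X\le k^*m$;
\item[(b)] under the covariance $\Gamma^Z$, every canonical correlation between $X$ and $F$ is at most $\eta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $k_{\ell+1}:=16\eta^{-6}k_\ell$. Build $X_{\ell+1}$ from $X_\ell$ as follows: while the current set $X'$ leaves some $j\in\Omega\setminus X'$ with $(\Gamma\e_{X'})_j\le k_{\ell+1}$, add $j$. Each addition raises $\e_{X'}^\top\Gamma\e_{X'}$ by at most $2k_{\ell+1}+1$. So $\e_{X_\ell}^\top\Gamma\e_{X_\ell}\le4k_\ell m$ for every $\ell$. Fix $\ell<\lceil2/\eta\rceil$ with $|X_{\ell+1}\setminus X_\ell|\le\eta m/2$, and let $F:=\Omega\setminus X_{\ell+1}$.

Let $\nu:=\Gamma[F]^{-1}\e$, extended by zeros, and let $\varphi:=\Gamma\nu$. By Lemma \ref{lem:pot}, $\nu\ge0$, and $\varphi_i$ is the probability that the walk from $i$ visits $F$. Every $j\in F$ has $(\Gamma\e_{X_{\ell+1}})_j>k_{\ell+1}$. Therefore
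\[
k_{\ell+1}\,\nu^\top\Gamma\nu=k_{\ell+1}\,\e^\top\nu\le\nu^\top\Gamma\e_{X_{\ell+1}}=\sum_{i\in X_{\ell+1}}\varphi_i\le m .
\]
By Cauchy--Schwarz,
\[
\sum_{i\in X_\ell}\varphi_i=\e_{X_\ell}^\top\Gamma\nu\le2m\sqrt{k_\ell/k_{\ell+1}}=\eta^3m/2 .
\]
Let $X:=\{i\in X_\ell:\varphi_i\le\eta^2\}$ and $Z:=X_{\ell+1}\setminus X$. Then (a) holds with $k^*:=4k_{\lceil2/\eta\rceil}$.

Let $M:=\Gamma^Z$. The squared canonical correlations are eigenvalues of the product of $M[X,F]M[F]^{-1}$ and $M[F,X]M[X]^{-1}$. By Lemma \ref{lem:pot}, these are hitting distributions for the walk killed on $Z$. They are nonnegative, with row sums at most $\eta^2$ and at most $1$, respectively. This proves (b).
\end{proof}

\section{The algorithm}\label{sec:alg}

We keep the normalization \eqref{eq:norm}, and we set
\[
m:=3J=24s/\eps^2,\qquad k_0:=96/\eps^3,\qquad\eta:=\eps^5/24,\qquad k:=\lceil4k^*/\eta\rceil,
\]
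with $k^*$ from Lemma \ref{lem:sep}. Note that $\eta m=\eps^3s$, and that $k$ depends only on $\eps$. If $s<4k/\eps^4$, we solve the problem by enumeration. Otherwise, let $\theta:=b/(2s)$, and proceed as follows.
\begin{enumerate}
\item Compute $\gamma$, $U$ and $g$ by Lemma \ref{lem:mp}, and $R$ by Lemma \ref{lem:R}.
\item For $r=0,1,\dots,s$, solve \eqref{PP} for the conditional objective $q^R$, with $s_1:=r+\eps s$ and $s_2:=3\eps^2s$. (The matrix $A^R$ is averaging, by Lemma \ref{lem:cond}.) Call the value $\Phi(r)$. Fix an $r$ that attains
\[
\hat q:=\max_r\big\{q(R)+\Phi(r)+\gamma^2(s-r)\big\}.
\]
\item Sample $S$ by Lemma \ref{lem:round}. Independently, sample $S'$ by Lemma \ref{lem:mp}(b), with $j:=\lfloor\theta(s-r)\rfloor$. Let $S^+:=R\cup S\cup S'$.
\item If $|S|>2\theta s_1+\eps s$, return $\emptyset$. Otherwise, repeatedly delete the site of $S^+$ whose deletion costs least, until at most $b$ sites remain, and return the result.
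\end{enumerate}

\begin{lemma}\label{lem:upper}
$q^*\le\hat q+O(\eps)s$.
\end{lemma}

\begin{proof}
Let $O$ be optimal. Apply Lemma \ref{lem:sep} to the correlation matrix $\Gamma$ of $A^R$, with $X_0:=U\setminus R$ and $\Omega:=(O\cup U)\setminus R$. Then $F\subseteq O$. Put
\[
O':=(O\cap X)\cup Z,\qquad r':=s-|F|,\qquad Z^+:=Z\cup R .
\]

\emph{The part $O'$ is captured by the program.} We have $|O'|\le r'+\eps s$. Consider a block with $|K\cap O'|>k$. If at least half of $K\cap O'$ lies in $Z$, then $|K\cap O'|\le2|K\cap Z|$. Otherwise $|K\cap X|>k/2$, and $|K\cap O'|\le2|K\cap X|\le4|K\cap X|^2/k$. By \eqref{eq:pave},
\[
\sum_{K:\,|K\cap O'|>k}\lambda_K|K\cap O'|\le2|Z|+\frac{4k^*m}k\le3\eta m=\eps s_2 .
\]
Lemma \ref{lem:feas} and \eqref{eq:norm} now give
\begin{equation}\label{eq:coarse}
q(R\cup O')\le q(R)+\Phi(r')+O(\eps)s .
\end{equation}

\emph{The part $F$ is worth about $\gamma^2$ per site, at most.} Let $W_X$ and $W_F$ be the orthogonal complements of $V_{Z^+}$ in $V_{X\cup Z^+}$ and $V_{F\cup Z^+}$, respectively. Let $P$ be the projection onto $W_F$. Lemma \ref{lem:sep}(b) says that
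\begin{equation}\label{eq:angle}
|\ip v{v'}|\le\eta\|v\|\,\|v'\|\qquad\text{for }v\in W_X,\ v'\in W_F .
\end{equation}
Because $g\in V_U\subseteq V_{X\cup Z^+}$, we get $\|Pg\|\le\eta\|g\|\le\eps\sqrt s$. By Lemmas \ref{lem:foster} and \ref{lem:mp}(a),
\[
\|P(y-g)\|^2\le\|P_{F\cup Z^+}(y-g)\|^2\le(\gamma+\eps)^2(|F|+2\eps s).
\]
As $\gamma\le4$ and $|F|\le s$, it follows that
\begin{equation}\label{eq:fine}
\|Py\|^2\le\gamma^2(s-r')+O(\eps)s .
\end{equation}

\emph{The two parts nearly add.} By \eqref{eq:angle}, $\|v+v'\|^2\ge(1-\eta)(\|v\|^2+\|v'\|^2)$ for $v\in W_X$ and $v'\in W_F$. Every vector in $V_{O\cup Z^+}$ is a sum of vectors in $V_{Z^+}$, in $W_X\cap V_{R\cup O'}$, and in $W_F$. Maximizing separately over these three in \eqref{eq:var} gives
\[
q^*\le q(O\cup Z^+)\le\frac{q(R\cup O')+\|Py\|^2}{1-\eta}.
\]
The lemma follows from \eqref{eq:coarse}, \eqref{eq:fine} and $\eta q^*\le\eps s$.
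\end{proof}

\begin{lemma}\label{lem:lower}
The returned set $\hat S$ satisfies $|\hat S|\le b$ and $\E\,q(\hat S)\ge(1-9\eps)\theta\hat q-O(\eps)s$, for every outcome of step 1.
\end{lemma}

\begin{proof}
By Lemmas \ref{lem:round} and \ref{lem:mp}(b),
\[
\E\,q(S^+)\ge(1-\eps)\big(q(R)+\theta\Phi(r)\big)+\gamma^2j\ge(1-\eps)\theta\hat q-16,
\]
and $16\le\eps s$. Let $\Delta:=(|S|-2\theta s_1)_+$. Then $|S^+|\le b+3\eps s+\Delta$. Also, $\E\Delta\le2\sqrt{ks}+12\eps^2s\le13\eps^2s$.

If $\Delta>\eps s$, then \eqref{eq:norm} gives $q(S^+)\le16(5s+\Delta)\le96\Delta/\eps$. So returning $\emptyset$ in this case costs $O(\eps)s$ in expectation. Otherwise, step 4 deletes at most $4\eps s$ sites. By Corollary \ref{cor:basic}(b), each deletion loses at most a fraction $2/s$ of the value. So $q(\hat S)\ge(1-8\eps)q(S^+)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Recall that $s\le q^*$. Lemmas \ref{lem:upper} and \ref{lem:lower} give $\E\,q(\hat S)\ge(\theta-O(\eps))q^*$. By \eqref{eq:norm}, $q(\hat S)\le32q^*$ always. So the best of $O(1/\eps)$ independent runs has value at least $(\theta-O(\eps))q^*$, with probability at least $2/3$.

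Let $\bar q:=\hat q+c\eps s$, where $c$ is the absolute constant in Lemma \ref{lem:upper}. Then $q^*\le\bar q$. The number $\hat q$ does not depend on $b$, and Lemma \ref{lem:lower} with $b=s$ shows that $\bar q\le(2+O(\eps))q^*$.

Undoing the scaling of $h$ and decreasing $\eps$ by a constant factor proves the theorem for $q$. By concavity, $\log(1+\alpha q^*)$ is at least $\alpha\log(1+q^*)$ for $0\le\alpha\le1$, and at most this for $\alpha\ge1$. So the theorem follows for $f$, with $\bar z:=\log(1+\bar q)$.
\end{proof}

\section{Optimality of the constants}\label{sec:hard}

We use the \emph{Small-Set Expansion Hypothesis} (SSEH) \cite{RS,RST}. It states that for every $\eta>0$, there is a $\delta>0$ for which the following problem is NP-hard. Given a nonnegative symmetric matrix $W$ with $W\e=\e$, indexed by a set $V$, and $s_0:=\delta|V|$, distinguish between:
\begin{itemize}
\item[] {\sc yes}: some $X\subseteq V$ with $|X|=s_0$ has $\e_X^\top W\e_X\ge(1-\eta)s_0$;
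\item[] {\sc no}: every $X\subseteq V$ with $|X|=s_0$ has $\e_X^\top W\e_X\le\eta s_0$.
\end{itemize}
As in \cite{LMW}, we turn a set that does not expand into a good sparse solution. Here we must also keep the instance averaging, and obtain the exact constant.

\begin{theorem}\label{thm:hard}
Assume SSEH, and fix $\alpha\in[1,2]$ and $\eps>0$. For MERSP instances with $t=1$ and $A$ averaging, and a given $z_0>0$, it is NP-hard to distinguish between
\[
z\ge z_0\qquad\text{and}\qquad f(S)\le(\alpha/2+\eps)z_0\ \text{ for all $S$ with }|S|\le\alpha s .
\]
Hence, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither constant in Theorem \ref{thm:main} can be improved.
\end{theorem}

\begin{proof}
Let $1/\tau$ be a large integer, let $\eta:=\tau^2$, and let $d:=1/\tau^2$. We may assume that $s_0\ge2$. The sites are $N:=V\times\{1,\dots,d\}\times\{\pm1\}$, and $s:=2ds_0$. Let $\hat W$ have the entry $W_{uv}/d$ between $(u,i,+1)$ and $(v,j,-1)$, and zeros between sites of equal sign. It is symmetric and stochastic. Let
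\[
L:=I-(1-\tau)\hat W,\qquad A_0:=L^{-1}.
\]
Then $A_0$ is a potential, and $\tau I\preceq L\preceq2I$. All positive powers of $\hat W$ have entries at most $1/d$. So, by the Neumann series, the diagonal entries of $A_0$ lie in $[1,1+\tau]$. Obtain $A$ by raising each of them to $1+\tau$. By Lemma \ref{lem:pot}(c), $A$ is averaging, and $A_0\preceq A\preceq(1+2\tau)A_0$.

Let $\sigma\in\{\pm1\}^N$ record the signs of the sites. Let $h:=\zeta\sigma$, with $\zeta:=\tau/n$, and let $C:=\left(\begin{smallmatrix}A+hh^\top&h\\h^\top&1\end{smallmatrix}\right)\succ0$. Then $q(S)\le2\zeta^2n\le\tau$ for all $S$. With $q_0(S):=\sigma[S]^\top A_0[S]^{-1}\sigma[S]$, we therefore have
\begin{equation}\label{eq:sand}
\frac{1-\tau}{1+2\tau}\,\zeta^2q_0(S)\le f(S)\le\zeta^2q_0(S).
\end{equation}
For $S':=N\setminus S$ and $a:=L[S',S]\sigma[S]$, the Schur-complement formula gives
\begin{equation}\label{eq:q0}
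q_0(S)=|S|+(1-\tau)\,\e_S^\top\hat W\e_S-a^\top L[S']^{-1}a .
\end{equation}

In the {\sc yes} case, let $S$ consist of the $s$ sites whose first coordinate is in $X$. Then $\e_S^\top\hat W\e_S\ge(1-\eta)s$. Also $|a_j|\le(\hat W\e_S)_j\le1$, so $a^\top a\le\sum_{j\in S'}(\hat W\e_S)_j\le\eta s$. By \eqref{eq:q0},
\[
q_0(S)\ge s+(1-\tau)(1-\eta)s-\eta s/\tau\ge(2-3\tau)s .
\]

In the {\sc no} case, the bound $\e_X^\top W\e_X\le\eta s_0$ holds whenever $|X|\le s_0$, because $W\ge0$. A set $X$ with $|X|\le8s_0$ splits into $24$ parts of size at most $s_0/2$. Summing over the pairs of parts gives $\e_X^\top W\e_X\le276\eta s_0$.

Now let $|S|\le\alpha s$. Let $x_u$ and $x'_u$ be the fractions of the sites $(u,\cdot,+1)$ and $(u,\cdot,-1)$ that lie in $S$. Each of $x$ and $x'$ is in $[0,1]^V$ and has sum at most $4s_0$. So each is a convex combination of indicator vectors of sets of size at most $4s_0$. Hence $x^\top Wx'\le276\eta s_0$, and
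\[
q_0(S)\le|S|+2d\,x^\top Wx'\le(\alpha+276\tau^2)s .
\]
Take $z_0:=\frac{1-\tau}{1+2\tau}(2-3\tau)\zeta^2s$. For small enough $\tau$, the claim follows from \eqref{eq:sand}. A better constant in Theorem \ref{thm:main}(i) would distinguish the two cases, and so would a better constant in (ii), with $\alpha=1$.
\end{proof}

\section{Outlook}\label{sec:out}

Three limitations remain. First, the sharp result is for one target. For averaging $A$, arbitrary $t$ and $b=s$, Theorems \ref{thm:greedy} and \ref{thm:hard} place the best ratio between $1-e^{-1/2}\approx0.393$ and, under SSEH, $1/2$. Second, not every attractive field is averaging, and we do not know whether the ratio $1/2-\eps$ is achievable for all attractive fields. Third, the exponent of our running time grows very rapidly as $\eps\to0$, so Theorem \ref{thm:main} is not a practical method, and we report no experiments. The splitting $A=(A-\frac12A\circ\Gamma)+\frac12A\circ\Gamma$ is cheap, however, and for averaging $A$ it is available at every branch-and-bound node, by Lemma \ref{lem:cond}. It would be interesting to see whether small cases of \eqref{PP} lead to bounds that compete with those of \cite{PFL}.

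\end{document}
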